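# The Worst-Case Gain of Designed Thresholds Over Gaussian Dither in Single Bit Estimation of Bandlimited Signals on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goyal and Kumar estimate a bounded graph signal of bandwidth $B$ on $N$ nodes from one dithered bit per node, with mean-squared error $O(B/N)$. We ask how far the minimax error falls when the Gaussian dither is recorded, and how much further when it is replaced by non-adaptive thresholds designed for the graph. The noise is Gaussian with known standard deviation $\sigma\le1$. On every connected weighted graph, design improves on recorded dither by a factor of at most $O(\min\{B,\sqrt{N/B},\sigma^{-(3-\sqrt5)/2}\})$. Two families of weighted graphs show that each term is sharp. Without noise, the largest gain has order $\min\{B,\sqrt{N/B}\}$ for all $N$ and $B$. As $\sigma\to0$, the largest gain over all graphs and bandwidths is $\sigma^{-(3-\sqrt5)/2+o(1)}$. The exponent is the inverse square of the golden ratio.**

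***Index Terms*—graph signal processing, quantization, dither, minimax estimation, Lewis weights**

## I. Introduction

Graph signal processing models data on a network through the eigenvectors of its Laplacian [1]. A bandlimited signal has few degrees of freedom, so it can be estimated from very coarse samples. Goyal and Kumar [2] add Gaussian dither to the noisy value at each node and keep only the sign. Their mean-squared error (MSE) of $O(B/N)$ extends continuous-time work of Masry [3] and of Kumar and Prabhakaran [4]. This error does not vanish with the noise, because their decoder treats the dither as additional noise.

A decoder that knows the dither can do better. On the real line, Cvetković, Daubechies and Logan [5] use a deterministic dither to obtain a squared error that decays quadratically in the oversampling. For randomly drawn measurement vectors, random dither gives the same decay, up to logarithms in the single-bit case [6], [7]. Counting arguments show that this decay is optimal [7], [8]. Noise shaping on graphs [9], [10] is a different model, in which the encoder uses the values at other nodes.

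These results do not settle whether random dither is as good as designed thresholds on a graph. There the measurement vectors are fixed, each node is read once, and the low eigenvectors may be localized, as stressed in [2]. Random and designed choices of *nodes* were compared in [11]. We make the comparison for *thresholds*, for which we know of no earlier sharp result.

Main contributions: Consider bounded bandlimited signals on a connected weighted graph, with noise level $0\le\sigma\le1$. Let $R_{\rm dith}$ be the minimax MSE with recorded Gaussian dither, and $R_{\rm des}$ the minimax MSE with the best non-adaptive thresholds. (i) We prove, with a universal constant $C$, that

$$\frac{R_{\rm dith}}{R_{\rm des}}\le C\min\Big\{B,\ \sqrt{N/B},\ \sigma^{-\gamma}\Big\},\qquad \gamma=\frac{3-\sqrt5}{2}=0.381\ldots$$

(ii) We construct weighted graphs that attain the minimum of the first two terms, up to a constant, when $\sigma=0$. A second family attains the exponent $\gamma$ as $\sigma\to0$. (iii) The rate $B/N$ of [2] is optimal on every graph if the Gaussian dither is not recorded. Recording it brings the error down to at most a constant times the geometric mean of $B/N$ and $R_{\rm des}$.

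Outline: Sec. II introduces the node weights used throughout, and Sec. III gives the model. The estimator for recorded dither is in Sec. IV. The gain of design is bounded in Sec. V, and the extremal graphs are built in Sec. VI. Sec. VII concludes.

## II. Review of Graph Signals and Lewis Weights

A graph here is connected and undirected, with $N\ge2$ nodes and positive edge weights. The columns of $\mathbf U\in\mathbb R^{N\times B}$ are orthonormal Laplacian eigenvectors for the $B$ smallest eigenvalues. Their span $\mathcal V$ is the space of *bandlimited* signals, and it contains the constant vector $\mathbf 1$.

Let $a_i^T\neq0$ be the $i$th row of $\mathbf U$, so that $\sum_ia_ia_i^T=\mathbf I$. The *node strength* of [2] is $\ell_i=\|a_i\|^2$, and $\sum_i\ell_i=B$. The letters $c,C$ denote positive universal constants that may change from line to line.

Fix $\sigma\in[0,1]$. For $\sigma=0$ the weights below are the $\ell_1$ Lewis weights [12]. The contraction argument is that of Cohen and Peng [13].

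**Proposition 1.** *There is a unique $\delta\in(0,\infty)^N$ such that*

$$\delta_i^2=a_i^T\mathbf H^{-1}a_i,\qquad \mathbf H=\sum_j\frac{a_ja_j^T}{d_j},\qquad d_j=\sigma+\delta_j .$$

*It satisfies $\delta_i\ge1/N$, $d_i\le3$ and $\sum_i\delta_i^2/d_i=B$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_B$ of $\mathbf H^{-1}$ lie in $[\sigma,3]$, and*

$$\sum_i\delta_i^2=\operatorname{tr}\mathbf H^{-1}\le2\sigma B+\sum_i\ell_i^2.\tag{1}$$

*Proof.* Put $\Psi(\delta)_i=(a_i^T\mathbf H(\delta)^{-1}a_i)^{1/2}$. If $\delta'\le t\delta$ with $t\ge1$, then $\Psi(\delta')\le\sqrt t\,\Psi(\delta)$. So $\Psi$ is a contraction in the complete metric $\max_i|\log(\delta_i/\delta_i')|$, and Banach's theorem applies.

From $\mathbf H\succeq a_ia_i^T/d_i$ we get $\delta_i^2\le d_i\le1+\delta_i$. Hence $\sigma\le d_i\le3$, which also bounds the eigenvalues. Next, $\sum_i\delta_i^2/d_i=\operatorname{tr}(\mathbf H^{-1}\mathbf H)=B$. Writing $\mathbf 1=\mathbf Ux$ gives

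$$1=(a_i^Tx)^2\le\delta_i^2\,x^T\mathbf Hx\le\delta_i^2N/\min_j\delta_j ,$$

so $\min_j\delta_j\ge1/N$.

Finally, $e^T\mathbf H^{-1}e=\min\{\sum_jd_jy_j^2:\mathbf U^Ty=e\}$. Take $y=\mathbf Ue$ and sum over an orthonormal basis. This gives

$$\operatorname{tr}\mathbf H^{-1}\le\sum_i\ell_id_i\le\sigma B+\tfrac12\sum_i(\ell_i^2+\delta_i^2),$$

and (1) follows. □

## III. Signal and Threshold Model

As in [2], the signal satisfies $g\in\mathcal V$ and $\|g\|_\infty\le1$. Node $i$ records

$$X_i=\mathbb 1(g_i+W_i>T_i),$$

where the $W_i$ are independent $\mathcal N(0,\sigma^2)$ variables and the threshold vector $T$ is independent of $W$. A decoder knows the graph, $B$ and $\sigma$, and may be randomized. Its risk is $\sup_g\frac1N\mathbb E\|\hat g-g\|^2$.

**Definition 1.** *We consider the infimum of the risk in three settings.*

- *$R_{\rm hid}$: the $T_i$ are i.i.d. $\mathcal N(0,\sigma_d^2)$ and the decoder sees only $X$. The infimum is over $\sigma_d\ge0$ and decoders. This is the model of [2].*
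- *$R_{\rm dith}$: the same, except that the decoder sees $(X,T)$.*
- *$R_{\rm des}$: the decoder sees $(X,T)$, and the infimum is over decoders and all laws of $T$ on $\mathbb R^N$.*

*The gain of design is $\Gamma=R_{\rm dith}/R_{\rm des}\ge1$.*

Designed thresholds may be deterministic or random, and may depend on the graph, $B$ and $\sigma$. They do not depend on the signal or on other bits.

## IV. An Algorithm for Estimation With Recorded Dither

Take $\sigma_d=2$ and let $f$ be the density of $T_j$. For a guess $x\in[-1,1]$ of $g_j$, define

$$Z_j(x)=x+\frac{X_j-\mathbb 1(x>T_j)}{f(T_j)} .$$

This density weighting is due to Lewbel [14]. Comparing a value and a guess with a shared threshold is also used in [15].

Given $W_j$, the variable $Z_j(x)-x$ has mean $g_j+W_j-x$ and second moment $|\int_x^{g_j+W_j}dt/f(t)|$. Therefore

$$\mathbb EZ_j(x)=g_j,\qquad \mathbb E(Z_j(x)-x)^2\le\kappa\,(\sigma+|x-g_j|),\tag{2}$$

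where $\kappa=\mathbb E[(1+|\omega|)/f(1+|\omega|)]\in(1,\infty)$ for a standard normal $\omega$. A better guess thus gives a less noisy sample. We exploit this by recursive sample splitting, in the spirit of [16].

Let $\boldsymbol\Pi$ have entries $\Pi_{ij}=a_i^T\mathbf H^{-1}a_j/d_j$. Then

$$\boldsymbol\Pi g=g\quad(g\in\mathcal V),\qquad\sum_j\Pi_{ij}^2d_j=\delta_i^2.\tag{3}$$

**Definition 2.** *Let $K=\lceil\log_2\log_2N\rceil$. Give the nodes independent uniform labels in $\{0,1\}^K$. For a binary word $v$, let $S_v$ be the set of nodes whose labels begin with $v$. Set $x^v=0$ if $v$ has length $K$. If $v$ has length $k<K$, put $p=2^{-k-1}$ and*

$$y_j^v=\begin{cases}Z_j(x_j^{v1}),&j\in S_{v0},\\ x_j^{v0}+\frac{1-p}{p}\big(Z_j(x_j^{v0})-x_j^{v0}\big),&j\in S_{v1},\\ x_j^{v0},&j\notin S_v.\end{cases}$$

*Let $x^v$ be $\boldsymbol\Pi y^v$ clipped entrywise to $[-1,1]$. The estimate $\hat g$ is $x^v$ for the empty word.*

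The algorithm uses fewer than $2\log_2N$ multiplications by $\boldsymbol\Pi$.

**Proposition 2.** *For every signal and node, $\mathbb E(\hat g_i-g_i)^2\le(16\kappa)^2\delta_i^2$. Hence $NR_{\rm dith}\le C\operatorname{tr}\mathbf H^{-1}$.*

*Proof.* Let $\mathcal F_v$ be generated by $S_v$ and by the labels, thresholds and bits of its nodes. By induction, $x^v$ is $\mathcal F_v$-measurable. We show by downward induction on the length $k$ of $v$ that

$$\mathbb E(x_i^v-g_i)^2\le r_k^2\delta_i^2,\qquad r_k=8\kappa\,2^kN^{2^{k-K}}.$$

For $k=K$ this follows from $\delta_i\ge1/N$. For $k<K$, use (3) to write $(\boldsymbol\Pi y^v-g)_i=\sum_j\Pi_{ij}(y_j^v-g_j)$. Split this sum into $j\in S_{v0}$ and $j\notin S_{v0}$.

For the first part, condition on all labels and on $\mathcal F_{v1}$. By (2), the variables $y_j^v-g_j$ are independent and centered, with variances at most $\kappa(\sigma+|x_j^{v1}-g_j|)$.

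For the second part, condition on $\mathcal F_{v0}$. Each remaining node lies in $S_{v1}$ independently with probability $p/(1-p)$. So the variables are again independent and centered, with variances at most $\frac{1-p}p\kappa(\sigma+|x_j^{v0}-g_j|)$.

Clipping does not increase the error. The induction hypothesis and (3) therefore give

$$\mathbb E(x_i^v-g_i)^2\le\frac{2\kappa}p\sum_j\Pi_{ij}^2(\sigma+r_{k+1}\delta_j)\le2^{k+2}\kappa\,r_{k+1}\delta_i^2=r_k^2\delta_i^2 .$$

Finally, $r_0\le16\kappa$. □

## V. Limits of Threshold Design

All our lower bounds use one prior. Let $g=\zeta\mathbf 1+\mathbf U\theta$, where $\zeta$ is uniform on $[\frac12,\frac34]$ and $\theta$ is independent of $\zeta$ with density

$$\pi(\theta)\propto\prod_i\big(\tfrac1{16}-(a_i^T\theta)^2\big)_+^2 .$$

Then $\frac14\le g_i\le1$. Define

$$\rho_i=(\tfrac14-a_i^T\theta)^{-2}+(\tfrac14+a_i^T\theta)^{-2},\qquad s_i=g_i+W_i-T_i .$$

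Marginals of log-concave functions are log-concave [17]. So $a_i^T\theta$ has density $(\frac1{16}-t^2)_+^2$ times an even function that is nonincreasing in $|t|$. Since $\rho_i$ increases with $|t|$, dropping that function can only increase its mean. Thus

$$\mathbb E\rho_i\le\frac{\int_{-1/4}^{1/4}2(\frac1{16}+t^2)\,dt}{\int_{-1/4}^{1/4}(\frac1{16}-t^2)^2\,dt}=80.\tag{4}$$

For any law of $T$, the shift $\zeta$ gives $s_i$ a density bounded by 4. Hence, for $t>0$,

$$\mathbb P(|s_i|\le t)\le8t,\qquad\mathbb E\min\{s_i^{-2},t^{-2}\}\le16/t.\tag{5}$$

The second bound follows by integrating the first.

**Proposition 3.** *On every graph, $R_{\rm hid}\ge cB/N$.*

*Proof.* Reveal $\zeta$, and let $\nu^2=\sigma^2+\sigma_d^2$. Write $\phi,\Phi$ for the standard normal density and distribution function. The Fisher information of $X$ about $\theta$ is

$$\sum_ig_i^{-2}\psi(g_i/\nu)\,a_ia_i^T,\qquad\psi(t)=\frac{t^2\phi(t)^2}{\Phi(t)(1-\Phi(t))},$$

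and it is zero if $\nu=0$. Since $\psi$ is bounded, this matrix is at most $C\mathbf I$. The information of the prior is $2\sum_i\mathbb E\rho_i\,a_ia_i^T\preceq160\,\mathbf I$. The van Trees inequality [18] bounds the Bayes error matrix below by the inverse of the sum of the prior and mean Fisher informations. Taking traces gives the claim. □

With known thresholds the Fisher information diverges as $\sigma\to0$. We replace it by the Hessian of a logarithmic barrier. The proof combines Bochner's integration by parts identity with a trace estimate familiar from strong self-concordance [19].

**Proposition 4.** *Let*

$$\mathbf A=\sum_j\Big(\rho_j+\frac1{\sigma^2+s_j^2}\Big)a_ja_j^T.$$

*Under the prior above, for every law of $T$, every decoder using $(X,T)$ and every node $i$,*

$$\mathbb E(\hat g_i-g_i)^2\ge\tfrac16\,\mathbb E\,a_i^T\mathbf A^{-1}a_i.$$

*Proof.* Write $W=\sigma\omega$ with $\omega$ standard normal in $\mathbb R^N$. Given $(\zeta,T,X)$, the law $\mu$ of $z=(\theta,\omega)$ has density proportional to

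$$e^{-V(z)}=e^{-\|\omega\|^2/2}\prod_jL_j(z)^{k_j}$$

on the polyhedron where all $L_j>0$. The affine functions $L_j$ are the $\frac14\pm a_i^T\theta$, with $k_j=2$, and the $(2X_i-1)s_i$, with $k_j=0$. Put

$$n_j=\nabla L_j/L_j,\qquad\mathbf M=\operatorname{diag}(\mathbf 0,\mathbf I_N)+\sum_jn_jn_j^T .$$

Then $\mathbf M\succeq\mathbf I$ and $\nabla^2V\preceq2\mathbf M$. For a vector field $Y$, write $\|Y\|_{\mathbf M}^2=Y^T\mathbf MY$ and $\operatorname{div}_\mu Y=\operatorname{div}Y-Y^T\nabla V$.

*Integration by parts.* Suppose that $Y$ is smooth and that $\|Y\|_{\mathbf M}$ and $|\operatorname{div}_\mu Y|$ are bounded by polynomials in $\|z\|$. We claim that

$$\mathbb E_\mu\operatorname{div}_\mu Y=0.\tag{6}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 below 1 and to 1 above 2. The function $\chi_\epsilon=(1-\chi(\epsilon\|z\|))\prod_j\chi(L_j/\epsilon)$ has compact support in the polyhedron, so

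$$\mathbb E_\mu[\chi_\epsilon\operatorname{div}_\mu Y]=-\mathbb E_\mu[Y^T\nabla\chi_\epsilon].$$

Since $|n_j^TY|\le\|Y\|_{\mathbf M}$, the last integrand has modulus at most $C\|Y\|_{\mathbf M}(\epsilon+\sum_j\mathbb 1(L_j\le2\epsilon))$. Dominated convergence gives (6).

*The test field.* Fix a vector $e$ and set

$$Y=\mathbf M^{-1}e,\qquad q=e^TY,\qquad\beta_j=n_j^TY,\qquad P_{jl}=n_j^T\mathbf M^{-1}n_l.$$

Then $\sum_j\beta_j^2\le\|Y\|_{\mathbf M}^2=q\le\|e\|^2$ and $\mathbf 0\preceq\mathbf P\preceq\mathbf I$. The Jacobian of $Y$ is $\mathbf J=2\mathbf M^{-1}\sum_j\beta_jn_jn_j^T$. Therefore $\|\mathbf JY\|_{\mathbf M}\le2q$ and

$$|\operatorname{tr}\mathbf J^2|=4\Big|\sum_{j,l}\beta_j\beta_lP_{jl}^2\Big|\le4\sum_j\beta_j^2(\mathbf P^2)_{jj}\le4q .$$

The function $h=\operatorname{div}_\mu Y=\sum_j(2P_{jj}+k_j)\beta_j-(0,\omega)^TY$ grows at most linearly. Direct differentiation gives

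$$\operatorname{div}_\mu(hY-\mathbf JY)=h^2-\operatorname{tr}\mathbf J^2-Y^T\nabla^2V\,Y,$$

so (6) yields $\mathbb E_\mu h^2\le6\,\mathbb E_\mu q$. Now apply (6) to $(e^Tz-\mathbb E_\mu e^Tz)Y$ and use Cauchy–Schwarz. This gives $(\mathbb E_\mu q)^2\le\operatorname{var}_\mu(e^Tz)\,\mathbb E_\mu h^2$, and hence

$$\operatorname{var}_\mu(e^Tz)\ge\tfrac16\,\mathbb E_\mu\,e^T\mathbf M^{-1}e .$$

*Eliminating the noise.* The quadratic form of $\mathbf M$ at $(x,y)$ is

$$\sum_j\big[\rho_j(a_j^Tx)^2+y_j^2+(a_j^Tx+\sigma y_j)^2/s_j^2\big].$$

Its minimum over $y$ is $x^T\mathbf Ax$, so the upper left block of $\mathbf M^{-1}$ is $\mathbf A^{-1}$. Take $e=(a_i,0)$ and average over $(\zeta,T,X)$. □

Write $D=NR_{\rm des}$. The next bound discards the few nodes whose thresholds fall unusually close to their samples.

**Proposition 5.** *Let $\mathbf Q\in\mathbb R^{B\times k}$ satisfy $\mathbf Q^T\mathbf Q\succeq\lambda\mathbf I$ with $\lambda>0$, and put $b_i=\|\mathbf Q^Ta_i\|$. Let $F$ be any set of nodes, equal to the set of all nodes if $\sigma=0$. Then*

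$$\lambda k^2\le CD\Big[\sum_ib_i^2+\sum_{i\notin F}\frac{b_i^2}\sigma+\frac1k\Big(\sum_{i\in F}b_i\Big)^2\Big].$$

*Proof.* Fix a law of $T$. Let $b=\sum_{i\in F}b_i$ and

$$I=\{i\in F:|s_i|\le kb_i/(16b)\},$$

with $I$ empty if $b=0$. By (5), $\mathbb E|I|\le k/2$. Let $\mathbf R$ be the orthogonal projection of $\mathbb R^k$ onto $\{\mathbf Q^Ta_i:i\in I\}^\perp$. Then $\mathbb E\operatorname{tr}\mathbf R\ge k/2$.

The nodes in $I$ contribute nothing to $\|\mathbf A^{1/2}\mathbf{QR}\|_{\rm F}^2$. So (4) and (5) give

$$\mathbb E\|\mathbf A^{1/2}\mathbf{QR}\|_{\rm F}^2\le80\sum_ib_i^2+16\sum_{i\notin F}\frac{b_i^2}\sigma+\frac{256\,b^2}k .$$

The trace of $\mathbf R$ is the Frobenius inner product of $\mathbf A^{1/2}\mathbf{QR}$ with $\mathbf A^{-1/2}\mathbf Q(\mathbf Q^T\mathbf Q)^{-1}$. The latter matrix has squared norm at most $\operatorname{tr}\mathbf A^{-1}/\lambda$. By Cauchy–Schwarz,

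$$\lambda k^2/4\le\mathbb E\operatorname{tr}\mathbf A^{-1}\cdot\mathbb E\|\mathbf A^{1/2}\mathbf{QR}\|_{\rm F}^2 .$$

Proposition 4 gives $\mathbb E\operatorname{tr}\mathbf A^{-1}\le6\,\mathbb E\|\hat g-g\|^2$. Take the infimum over designs and decoders. □

**Theorem 1.** *For every connected weighted graph, every bandwidth $B$ and every $0\le\sigma\le1$,*

$$c\Big(\frac{\sigma B}N+\frac{B^2}{N^2}\Big)\le R_{\rm des}\le R_{\rm dith}\le C\Big(\frac{\sigma B}N+\frac1N\sum_i\ell_i^2\Big),\tag{7}$$

$$R_{\rm dith}\le C\sqrt{R_{\rm des}\cdot B/N},\tag{8}$$

$$\Gamma\le C\min\big\{B,\sqrt{N/B},\sigma^{-\gamma}\big\},\qquad\gamma=(3-\sqrt5)/2.\tag{9}$$

*The last term in (9) is omitted when $\sigma=0$.*

*Proof.* Apply Proposition 5 with $\mathbf Q=\mathbf I$. Taking $F$ to be all nodes and using $(\sum_i\sqrt{\ell_i})^2\le NB$ gives $D\ge cB^2/N$. If $\sigma>0$, taking $F$ empty gives $D\ge c\sigma B$. With (1) and Proposition 2, this proves (7).

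Let $e_j$ be orthonormal eigenvectors of $\mathbf H^{-1}$ for the $\lambda_j$. Take $\mathbf Q=[\sqrt{\lambda_1}e_1,\dots,\sqrt{\lambda_k}e_k]$, so that $\sum_ib_i^2/d_i=k$. For $G\ge2$, let $F=\{i:d_i>G\sigma\}$. The three terms in Proposition 5 are then at most $3k$, $Gk$ and $\sum_{i\in F}d_i$. On $F$ we have $d_i\le2\delta_i$. Hence

$$k^2\lambda_k\le CD\Big(Gk+\sum_{i\in F}\frac{\delta_i^2}{d_i}\Big).\tag{10}$$

With $G=2$ this gives $\lambda_k\le\min\{3,CDB/k^2\}$. Summing over $k$,

$$\operatorname{tr}\mathbf H^{-1}\le C\min\{DB,\sqrt{DB}\}.$$

By Proposition 2 and $D\ge cB^2/N$, we obtain (8) and the first two terms of (9).

Now let $\sigma>0$, and define $\mathcal K(u)=\sum_j\min\{1,\lambda_j/u\}$. The matrix $\mathbf H_F=\sum_{i\in F}a_ia_i^T/d_i$ is bounded above by both $\mathbf H$ and $\mathbf I/(G\sigma)$. Therefore

$$\sum_{i\in F}\frac{\delta_i^2}{d_i}=\sum_j\lambda_j\,e_j^T\mathbf H_Fe_j\le\mathcal K(G\sigma).\tag{11}$$

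Put $\alpha=1-\gamma$, so that $\alpha^2+\alpha=1$. Let $S=\max_jj(\lambda_j/\sigma)^\alpha$. Then $\lambda_j\le\sigma(S/j)^{1+\alpha}$ for all $j$, and

$$\mathcal K(u)\le\int_0^\infty\min\Big\{1,\frac\sigma u\Big(\frac Sx\Big)^{1+\alpha}\Big\}dx\le3S\Big(\frac\sigma u\Big)^\alpha.\tag{12}$$

Choose $k$ attaining $S$ and put $y=\lambda_k/\sigma\ge1$, so that $k=Sy^{-\alpha}$. With $G=2y^{1-\alpha}$, (10)–(12) give

$$\sigma S^2y^{1-2\alpha}\le CDS\big(y^{1-2\alpha}+y^{-\alpha(1-\alpha)}\big).$$

All three exponents of $y$ are equal, because $\alpha^2=1-\alpha$. Thus $S\le CD/\sigma$, and

$$\operatorname{tr}\mathbf H^{-1}=3\mathcal K(3)\le9S\sigma^\alpha\le CD\sigma^{-\gamma}.$$

Proposition 2 completes the proof. □

If $\sum_i\ell_i^2=O(B^2/N)$, then (7) shows that both risks have order $\sigma B/N+(B/N)^2$. A large gain therefore requires uneven node strengths.

## VI. Extremal Graphs

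Any subspace $\mathcal V\subseteq\mathbb R^N$ containing $\mathbf 1$ is the bandlimited space of a weighted graph. To see this, let $\mathbf P_0$ be the orthogonal projection onto $\mathcal V\cap\mathbf 1^\perp$. The matrix

$$\mathbf I-\tfrac1N\mathbf 1\mathbf 1^T-\tfrac1{2N}\mathbf P_0$$

has zero row sums and negative off-diagonal entries, so it is a Laplacian. Its eigenvalues are below 1 on $\mathcal V$ and equal to 1 on $\mathcal V^\perp$. It therefore suffices to construct subspaces.

A *group* is a set of nodes that share one signal value. To *spread* $n$ thresholds over an interval is to place them at the midpoints of its $n$ equal parts. For a set $I$ of nodes, write $\Theta(I)=\sum_{i\in I}s_i^{-2}$.

**Proposition 6.** *Use the prior of Sec. V and Gaussian dither with any $\sigma_d\ge0$.*

*(a) Given $g$, the $s_i$ are independent, and $\mathbb P(\Theta(I)>t|I|^2\mid g)\le24/\sqrt t$ for all $t>0$.*

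*(b) Let $o$ be a node and $M>0$. Suppose that a random $\xi\in\mathcal V$ has $\xi_o=1$, that $|\xi_i|\le\bar\xi_i$ for a deterministic vector with $\|\bar\xi\|^2\le M$, and that $\mathbb P(\sum_i\xi_i^2/s_i^2>M)\le\frac12$. Then every decoder has $\mathbb E(\hat g_o-g_o)^2\ge c/M$.*

*Proof.* (a) Given $g$, the $s_i$ are independent Gaussians with means at least $\frac14$. Any Gaussian density is below 2 at distance at least $\frac18$ from its mean. So (5) also holds conditionally on $g$. For $r>0$ and $n=|I|$, a union bound over the events $|s_i|\le r$ and Markov's inequality bound the probability by $8nr+16/(rtn)$. Take $r=1/(n\sqrt t)$.

(b) By Cauchy–Schwarz, $a_o^T\mathbf A^{-1}a_o\ge1/\sum_i(\rho_i+s_i^{-2})\xi_i^2$. By (4) and Markov's inequality, this denominator is at most $321M$ with probability at least $\frac14$. Apply Proposition 4. □

Both constructions couple one value weakly to $m$ sets of groups. Under dither, these sets together carry about $m$ times the information of one. A design can instead let each set cover a window of length about $1/m$. The set whose window contains its values has $m$ times finer resolution, and so $m^2$ times the information.

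**Theorem 2.** *Let $\sigma=0$. For all $N\ge2$ and $1\le B\le N$, the supremum of $\Gamma$ over connected weighted graphs on $N$ nodes lies between two universal constant multiples of $\min\{B,\sqrt{N/B}\}$.*

*Proof.* The upper bound is (9). For the lower bound, let $m=\lfloor\min\{B/8,\sqrt{N/(5B)}\}\rfloor$. If $m=0$, the bound $\Gamma\ge1$ suffices. Assume $m\ge1$ and put $\eta=m^{-5/2}$.

*Construction.* A block has $2m+2$ free parameters $h,w,x_1,y_1,\dots,x_m,y_m$. Its nodes are:

- a base group of $m^3$ nodes with value $h$;
- a root node with value $h+w$;
- for each $k\le m$, two guard nodes with values $h+mx_k$ and $h+my_k$;
- for each $k\le m$, a triple of groups, each of $2m^2$ nodes, with values $h+x_k$, $h+y_k$ and $h+x_k+y_k+\eta w$.

A block has at most $10m^3$ nodes. Take $\lfloor B/(8m)\rfloor\ge B/(16m)$ blocks with separate parameters. They use at most $B/2$ dimensions and $N/4$ nodes. Divide the remaining nodes into groups of at least $m^2$ nodes, with one free value for each remaining dimension. The resulting space has dimension $B$ and contains $\mathbf 1$.

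*Designed thresholds.* In the base groups and the groups outside the blocks, spread all thresholds over $[-1,1]$. In each group of triple $k$, spread $m^2$ thresholds over $[-1,1]$. Spread the other $m^2$ over the window with center $-1+(2k-1)/m$ and half-length $9/m$.

Consider two bounded signals with the same bits. In a block, their base values differ by at most $2/m^3$, and their values on each group of a triple by at most $2/m^2$. Hence their guard values differ by at most $6/m$.

Boundedness at the guards and the root keeps all values on the triples within $6/m$ of $h$. So for some $k$, the three values of both signals lie in window $k$, and corresponding values differ by at most $18/m^3$. Since $\eta w$ is a signed sum of these three values and $h$, the two values of $w$ differ by at most $56/\sqrt m$.

Adding the squared differences gives $O(1/m)$ per block. Each group outside the blocks contributes at most $4/m^2$. A decoder that returns any consistent bounded signal therefore achieves

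$$NR_{\rm des}\le CB/m^2.$$

*Gaussian dither.* Fix a block. Define $\xi$ to vanish outside it, with $h=0$ and $w=1$. The choices $(x_k,y_k)=(-\eta,0)$, $(0,-\eta)$ and $(0,0)$ each leave exactly one group of triple $k$ nonzero, with value $\pm\eta$. Choose the group with the smallest $\Theta$, and call this smallest value $\Theta_k$.

All these vectors $\xi$ have a common envelope with $\|\bar\xi\|^2\le9$. Moreover,

$$\sum_i\xi_i^2/s_i^2\le\Theta(\text{root})+m^{-3}\Theta(\text{guards})+m^{-5}\sum_{k=1}^m\Theta_k .$$

By Proposition 6(a), $\mathbb P(\Theta_k>4m^4t)\le(24/\sqrt t)^3$, so $\mathbb E\Theta_k\le Cm^4$. The same proposition controls the first two terms. The sum is thus below a universal constant with probability at least $\frac12$.

By Proposition 6(b), every root has Bayes error at least $c$ under the same prior. Hence $NR_{\rm dith}\ge cB/m$ and $\Gamma\ge cm$. □

These graphs also attain (8) up to a constant.

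With noise, a resolution much finer than $\sigma$ is wasted. This limits the useful size of the auxiliary groups, and their own errors then become significant. The next construction reduces those errors by applying the same device recursively.

**Theorem 3.** *Let $\Gamma^*(\sigma)$ be the supremum of $\Gamma$ over all connected weighted graphs and all bandwidths at noise level $\sigma\in(0,1]$. Then $\Gamma^*(\sigma)\le C\sigma^{-\gamma}$ and*

$$\lim_{\sigma\to0}\frac{\log\Gamma^*(\sigma)}{\log(1/\sigma)}=\gamma=\frac{3-\sqrt5}2 .$$

*Proof.* The upper bound is (9). Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers. Fix an integer $L\ge1$. In this proof constants may depend on $L$, and $\sigma$ is sufficiently small in terms of $L$. Set

$$q=\lfloor\sigma^{-1/F_{2L+2}}\rfloor,\qquad\Lambda=(\log q)^2,\qquad m_j=q^{F_{2(L-j)}}\quad(-1\le j\le L).$$

Then $\sigma\le1/m_{-1}$ and $m_L=1$. For $0\le j<L$,

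$$m_{j-1}m_{j+1}=m_j^3,\qquad m_{j-1}\ge m_j^2.\tag{13}$$

Put $n_j=m_{-1}/m_{j-1}$ for $0\le j\le L$, so that $n_0=1$. For $0\le j<L$, put

$$\eta_j=\frac{n_j}{\Lambda\,n_{j+1}\sqrt{m_j}}\le\frac1{\Lambda m_j}.$$

*Construction.* Take a rooted tree of depth $L$ in which each vertex at depth $j<L$ has $m_j$ pairs of children. There are $k_j=2^jm_0\cdots m_{j-1}$ vertices at depth $j$. A vertex $v$ at depth $j$ represents a group of $2n_j$ nodes with value $h_v$. Define $\mathcal V$ by imposing, for each pair $(v',v'')$ of children of $v$,

$$h_{v''}-h_{v'}=\eta_j(h_v-h_{v'}).\tag{14}$$

This space contains $\mathbf 1$, and $N$ is bounded by a power of $q$.

*Designed thresholds.* Each group at depth $j$ spreads $n_j$ thresholds over $[-2,2]$. Each pair at depth $j+1$ draws an independent center $z$, uniform on $[-1,1]$. Both of its groups spread their other $n_{j+1}$ thresholds over $[z-4\Lambda/m_j,\,z+4\Lambda/m_j]$. The spacing there is $8\tau$, where $\tau=\Lambda/m_{-1}$. The remaining threshold at the root is arbitrary.

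The decoder returns any $\hat g\in\mathcal V$ with $\|\hat g\|_\infty\le1$ such that $\hat g_i\ge T_i-\tau$ when $X_i=1$ and $\hat g_i\le T_i+\tau$ when $X_i=0$. It returns 0 if there is none.

Fix the signal. Call a pair at depth $j+1$ *good* if $|z-h_{v'}|\le\Lambda/m_j$. This has probability at least $\Lambda/(2m_j)$. Except with probability at most $2Ne^{-\Lambda^2/2}+Ne^{-\Lambda/2}$, all $|W_i|<\tau$ and every internal vertex has a good pair. The exceptional probability decays faster than any power of $q$, and the squared error is always at most $4N$. So this event contributes $o(1/m_0)$.

Outside the exceptional event, the true signal is feasible. Suppose a group has thresholds of spacing $\Delta$ over an interval containing $[h_v-\tau-\Delta,\,h_v+\tau+\Delta]$. Then it has a bit 1 at a threshold in $[h_v-\tau-\Delta,\,h_v-\tau]$, and a bit 0 at a threshold in $[h_v+\tau,\,h_v+\tau+\Delta]$. Hence $|\hat h_v-h_v|\le2\tau+\Delta$.

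This gives error $O(\Lambda/n_L)$ at every leaf. By (14), both values of a good pair lie within $2\Lambda/m_j$ of $z$, so both have error at most $10\tau$. Solving (14) for $h_v$ gives error $O(\tau/\eta_j)$ at their parent. Thus at every depth $0\le j\le L$,

$$|\hat h_v-h_v|\le\frac{C\Lambda^2}{n_j\sqrt{m_j}} .$$

The total squared error at depth $j$ is at most $C\Lambda^4k_j/(n_jm_j)$. From depth $j$ to depth $j+1$, the quantity $k_j/(n_jm_j)$ is multiplied by $2m_j^3/(m_{j-1}m_{j+1})$, which equals 2 by (13). At depth 0 it equals $1/m_0$. Therefore

$$NR_{\rm des}\le C\Lambda^4/m_0.\tag{15}$$

*Gaussian dither.* Working up from the leaves, define for $v$ at depth $j$

$$E_v=\Theta(\text{group }v)+4\eta_j^2\sum_{(v',v'')}\min\{E_{v'},E_{v''}\},$$

where the second term is absent at a leaf.

Build $\xi\in\mathcal V$ downwards from the value 1 at the root. In each pair, give the value 0 to the child with the larger $E$ and to all its descendants. Equation (14) determines the other child, whose modulus is at most $2\eta_j$ times that of its parent. By induction, $\sum_i\xi_i^2/s_i^2\le E_{\rm root}$. At depth $j$ we may take the envelope $\prod_{l<j}2\eta_l$, which gives

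$$\|\bar\xi\|^2\le\sum_{j=0}^L2n_jk_j\prod_{l<j}4\eta_l^2\le\sum_{j=0}^L\frac{2\cdot8^j}{n_j}\le C .$$

Condition on $g$. We claim that $\mathbb P(E_v>tn_j^2)\le C_j/\sqrt t$ at depth $j$, with $C_j$ independent of $q$, $g$ and $\sigma_d$. At the leaves this is Proposition 6(a).

Assume the claim at depth $j+1$. The two subtrees of a pair are independent, so $Y=\min\{E_{v'},E_{v''}\}/n_{j+1}^2$ satisfies $\mathbb P(Y>t)\le C_{j+1}^2/t$. The second term of $E_v/n_j^2$ is $4/(\Lambda^2m_j)$ times a sum of $m_j$ such variables. For $t\ge1$, truncate each variable at $m_jt$. A union bound and Markov's inequality show that this term exceeds $t$ with probability at most

$$\frac{C_{j+1}^2}t+\frac{4\big(1+C_{j+1}^2\log(m_jt)\big)}{\Lambda^2t}.$$

This is $O(t^{-1/2})$, since $\log m_j\le\Lambda^2$. Proposition 6(a) handles the first term of $E_v$, and the claim follows.

Proposition 6(b), applied at a node of the root group, now gives $NR_{\rm dith}\ge c$. With (15),

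$$\Gamma^*(\sigma)\ge\frac{c\,m_0}{\Lambda^4}\ge c\,\frac{\sigma^{-F_{2L}/F_{2L+2}}}{\log^8(1/\sigma)} .$$

The exponents $F_{2L}/F_{2L+2}=\frac13,\frac38,\frac8{21},\dots$ tend to $\gamma$. Let $\sigma\to0$ and then $L\to\infty$. □

## VII. Conclusions

For noise level $\sigma\le1$, the error $B/N$ of Goyal and Kumar cannot be improved in order while the Gaussian dither stays hidden from the decoder. Recording the dither gives the optimal non-adaptive order $\sigma B/N+(B/N)^2$ when the node strengths are comparable. On general weighted graphs, designed thresholds can do better. Their largest gain has order $\min\{B,\sqrt{N/B}\}$ without noise, and is $\sigma^{-(3-\sqrt5)/2+o(1)}$ when the size and bandwidth are unrestricted.

The upper bounds hold on every connected graph, while the extremal examples are weighted complete graphs. We have not determined the largest gain on sparse or unweighted graphs, or its exact order when $N$, $B$ and $\sigma>0$ are all prescribed.
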